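\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{The Kuhn--Tucker Theorem for Recursive Preferences with Local Substitution -- a Short Proof under Certainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Kuhn--Tucker theorem of Li, Riedel and Yang for deterministic recursive utility with local substitution. As in their work, the aggregator is strictly concave and continuously differentiable, strictly increasing and of sublinear growth in satisfaction, and Lipschitz in utility. We exclude only the case where consumption has no effect on satisfaction, in which the statement is false. Necessity and sufficiency come from one elementary identity. The same identity gives existence of an optimal plan, and uniqueness when satisfaction determines consumption.
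\end{abstract}

\section{Introduction}

An agent who spreads a fixed wealth over time should consume only when marginal utility per unit of price is highest. For time-additive utility of the consumption rate, this rule can be checked date by date. It takes more work when the utility of the present depends on both the past and the future.

Dependence on the future is the subject of recursive utility, which was formulated in continuous time by Epstein \cite{E87} and Duffie and Epstein \cite{DE}. Duffie and Skiadas \cite{DS} computed the corresponding utility gradients. Dependence on the past appears in Hindy, Huang and Kreps \cite{HHK}, where earlier consumption builds up a level of satisfaction, so that consumption at nearby dates is substitutable. For such preferences, Bank and Riedel \cite{BR00} characterized optimal plans by Kuhn--Tucker conditions. Li, Riedel and Yang \cite[Theorem 3.2]{LRY} extended the characterization to recursive utility of the level of satisfaction, and Li and Riedel \cite{LR} carried that method over to a stochastic model.

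The proof in \cite{LRY} applies a generalized Gronwall inequality once for sufficiency and once for necessity. For necessity, it evaluates the utility gradient at a perturbed plan $C^\varepsilon$ and lets $C^\varepsilon$ tend to the optimum $C^*$. This requires continuity of the utility path in the plan, then convergence of the gradients, and then convergence of their integrals against consumption. The multiplier is finally taken from a lemma of \cite{BR00}.

In this paper, we differentiate the aggregator along the path of $C^*$ only. We insert an explicit path, affine in $\varepsilon$, into the utility equation for $C^\varepsilon$. Its defect is governed by a difference quotient of a concave function, which is monotone in $\varepsilon$. The quotient lies below its limit, and this gives sufficiency. It converges to its limit, and this gives necessity. Continuity of the utility path and convergence of gradients are never needed, and the Gronwall inequality gives way to the product rule.

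The ingredients are classical. Our identity (Lemma \ref{defect}) is the deterministic form of the linearization used in comparison theorems for backward equations; see El Karoui, Peng and Quenez \cite{EPQ}. Approximate solutions are a textbook way to differentiate an ordinary differential equation in its data; see Cartan \cite{Cartan}. The reduction to a linear problem is due to \cite{BR00}, and existence is obtained from weak compactness, as in \cite{BR00,LRY}. Our contribution is the shorter argument that results from combining these ideas with monotone difference quotients.

Section 2 describes the model and treats existence and uniqueness. Section 3 proves the Kuhn--Tucker theorem, using only the definitions of Section 2 and the identity, which is proved in the Appendix. We do not revisit the explicit constructions in \cite[Section 4]{LRY}.

\section{The model and existence and uniqueness of optimal plans}

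We use the setting of \cite{LRY}. Fix a horizon $T>0$, a wealth $w>0$, and continuous functions $\psi:[0,T]\to(0,\infty)$, $\eta:[0,T]\to\mathbb{R}_+$ and $\theta:[0,T]^2\to\mathbb{R}_+$, where $\mathbb{R}_+=[0,\infty)$. Let $\mathcal{X}$ be the set of nondecreasing right-continuous functions $C:[0,T]\to\mathbb{R}_+$. With $C_{0-}=0$, each such consumption plan defines a finite measure $dC$. Integrals against $dC$ include both endpoints. The budget set and the level of satisfaction are
\[
\mathcal{A}(w)=\Big\{C\in\mathcal{X}:\int_0^T\psi_t\,dC_t\le w\Big\},
\qquad
Y^C_t=\eta_t+\int_0^t\theta_{t,s}\,dC_s .
\]
The path $Y^C$ is nonnegative, bounded and right-continuous, and it is continuous wherever $dC$ has no atom. Given an aggregator $f:[0,T]\times\mathbb{R}_+\times\mathbb{R}\to\mathbb{R}$, the utility path solves
\begin{equation}\label{U}
U^C_t=\int_t^T f(s,Y^C_s,U^C_s)\,ds ,
\end{equation}
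and the agent's problem is
\begin{equation}\label{P}
\sup_{C\in\mathcal{A}(w)}U^C_0 .
\end{equation}

\begin{assumption}\label{A}
The aggregator is measurable in time, and there are $K>0$ and $\alpha\in(0,1)$ such that for all $s,y,u,u'$:
\begin{description}
\item[(i)] $f(s,\cdot,\cdot)$ is strictly concave and continuously differentiable, and $f(s,\cdot,u)$ is strictly increasing;
\item[(ii)] $|f(s,y,u)-f(s,y,u')|\le K|u-u'|$;
\item[(iii)] $|f(s,y,0)|\le K(1+y^\alpha)$.
\end{description}
\end{assumption}

This is Assumption 2.1 of \cite{LRY}, with the measurability and the uniformity of the constants, both used there, made explicit. It implies that $s\mapsto f(s,y_s,u_s)$ is bounded and measurable whenever the paths $y\ge0$ and $u$ are. By (ii) and Picard iteration, \eqref{U} has exactly one continuous solution for each $C\in\mathcal{X}$.

The following result is Theorem 2.3 of \cite{LRY}. It is not used in Section 3.

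\begin{theorem}\label{EU}
Let Assumption \ref{A} hold. Then an optimal plan for \eqref{P} exists. If $C\mapsto Y^C$ is injective, there is only one.
\end{theorem}

\begin{proof}
Feasible plans have mass at most $w/\min\psi$. By Helly's selection theorem, some maximizing sequence $C^n$ converges weakly to a plan $C^*$, which is feasible because $\psi$ is continuous. The paths $Y^{C^n}$ are uniformly bounded. By the portmanteau theorem, they converge to $Y^{C^*}$ outside the countably many atoms of $dC^*$. Lemma \ref{defect} with $C=C^n$ and $W=U^{C^*}$, followed by dominated convergence, gives
\[
|U^{C^n}_0-U^{C^*}_0|\le e^{KT}\int_0^T\big|f(s,Y^{C^n}_s,U^{C^*}_s)-f(s,Y^{C^*}_s,U^{C^*}_s)\big|\,ds\longrightarrow0 .
\]
So $C^*$ is optimal.

Now let $C^1,C^2$ be optimal, with paths $Y^i,U^i$. Lemma \ref{defect} with $C=\frac12(C^1+C^2)$ and $W=\frac12(U^1+U^2)$ gives
\[
0\ge U^C_0-W_0=\int_0^Tk_s\Big(f(s,Y^C_s,W_s)-\tfrac12f(s,Y^1_s,U^1_s)-\tfrac12f(s,Y^2_s,U^2_s)\Big)ds .
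\]
Strict concavity forces $Y^1=Y^2$ almost everywhere, hence on $[0,T)$ by right-continuity. If $C\mapsto Y^C$ is injective, then \eqref{N} below holds, and neither plan has an atom at $T$ by Corollary \ref{flat}. Thus $Y^1_T=Y^2_T$ as well, and $C^1=C^2$.
\end{proof}

\section{First order conditions for optimal plans}

The marginal utility of consuming at time $t$ under the plan $C$ is
\[
\nabla V(C)(t)=\int_t^T\exp\Big(\int_0^s\partial_uf(r,Y^C_r,U^C_r)\,dr\Big)\,\partial_yf(s,Y^C_s,U^C_s)\,\theta_{s,t}\,ds .
\]
We have $|\partial_uf|\le K$ and $\partial_yf(s,y,u)\ge f(s,y+1,u)-f(s,y,u)>0$, so the integral is well defined in $[0,\infty]$. We suppose that
\begin{equation}\label{N}
\theta_{s,t}>0\quad\text{for at least one pair }0\le t<s\le T .
\end{equation}
Then $\nabla V(C)$ is not identically zero.

\begin{remark}
Condition \eqref{N} is not stated in \cite{LRY}, but the theorem cannot hold without it. If it fails, then $Y^C=\eta$ and $\nabla V(C)=0$ for all $C$. Every feasible plan is then optimal, while conditions (i) and (iii) below are incompatible with $M>0$.
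\end{remark}

\begin{theorem}[Li, Riedel and Yang]\label{KT}
Let Assumption \ref{A} and \eqref{N} hold. A plan $C^*\in\mathcal{X}$ is optimal for \eqref{P} if and only if there is $M\in(0,\infty)$ such that
\begin{description}
\item[(i)] $\int_0^T\psi_t\,dC^*_t=w$;
\item[(ii)] $\nabla V(C^*)(t)\le M\psi_t$ for every $t\in[0,T]$;
\item[(iii)] $\int_0^T\big(\nabla V(C^*)(t)-M\psi_t\big)\,dC^*_t=0$.
\end{description}
\end{theorem}

\begin{proof}
Put $\phi=\nabla V(C^*)$. Since $\mathcal{A}(w)$ is convex, Lemma \ref{slope} below shows that a feasible plan $C^*$ is optimal if and only if
\begin{equation}\label{lin}
\int_0^T\phi\,dC\le\int_0^T\phi\,dC^*\qquad\text{for all }C\in\mathcal{A}(w).
\end{equation}

If (i)--(iii) hold, then $C^*$ is feasible, the left side of \eqref{lin} is at most $Mw$, and the right side equals $Mw$. Hence $C^*$ is optimal.

Conversely, let $C^*$ be optimal and put $M=\frac1w\int_0^T\phi\,dC^*$, which is finite by Lemma \ref{slope}. For the plan that spends everything at time $t$, namely $C=(w/\psi_t)I_{[t,T]}$, inequality \eqref{lin} reads $\phi(t)\le M\psi_t$. This is (ii), and $M>0$ because $\phi$ is not identically zero. Finally,
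\[
Mw=\int_0^T\phi\,dC^*\le M\int_0^T\psi\,dC^*\le Mw .
\]
Both inequalities are therefore equalities, and these are (iii) and (i).
\end{proof}

It remains to compute the slope of the utility along a segment.

\begin{lemma}\label{slope}
Let Assumption \ref{A} hold. For any $C^*,C\in\mathcal{X}$, put $\phi=\nabla V(C^*)$ and $C^\varepsilon=(1-\varepsilon)C^*+\varepsilon C$. Then $\int_0^T\phi\,dC^*<\infty$, and in $(-\infty,\infty]$ we have
\begin{equation}\label{sup}
\sup_{0<\varepsilon\le1}\frac{U^{C^\varepsilon}_0-U^{C^*}_0}{\varepsilon}=\int_0^T\phi\,dC-\int_0^T\phi\,dC^* .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y^*,U^*$ be the paths of $C^*$, and set
\[
a_s=\partial_uf(s,Y^*_s,U^*_s),\qquad b_s=\partial_yf(s,Y^*_s,U^*_s),\qquad D_s=e^{\int_0^sa_r\,dr},\qquad h=Y^C-Y^* .
\]
By concavity, $0\le b_sY^*_s\le f(s,Y^*_s,U^*_s)-f(s,0,U^*_s)$. So $bY^*$ is bounded, and $bh\ge-bY^*$ is bounded below. Tonelli's theorem gives $\int_0^T\phi\,dC=\int_0^TD_sb_s(Y^C_s-\eta_s)\,ds$ for every plan $C$. This is finite for $C^*$, and the right side of \eqref{sup} equals
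\[
J:=\int_0^TD_sb_sh_s\,ds .
\]

For an integrable function $g$, let $Z_t=D_t^{-1}\int_t^TD_sg_s\,ds$, so that $Z'=-aZ-g$ a.e.\ and $Z_T=0$. Apply Lemma \ref{defect} to the plan $C^\varepsilon$ and the path $W=U^*+\varepsilon Z$. Since $Y^{C^\varepsilon}=Y^*+\varepsilon h$, we obtain
\begin{equation}\label{key}
\frac{U^{C^\varepsilon}_0-U^*_0}{\varepsilon}=\int_0^TD_sg_s\,ds+\int_0^Tk^\varepsilon_s\,(q^\varepsilon_s-g_s)\,ds ,
\end{equation}
where $0<k^\varepsilon\le e^{KT}$ and
\[
q^\varepsilon_s=\frac{f(s,Y^*_s+\varepsilon h_s,U^*_s+\varepsilon Z_s)-f(s,Y^*_s,U^*_s)}{\varepsilon}-a_sZ_s .
\]
As $f(s,\cdot,\cdot)$ is concave and differentiable, $q^\varepsilon_s$ increases to $b_sh_s$ when $\varepsilon\downarrow0$.

To prove ``$\le$'' in \eqref{sup}, we may assume $J<\infty$ and take $g=bh$. Then $q^\varepsilon\le g$, so \eqref{key} is at most $J$.

To prove ``$\ge$'', take the bounded function $g=\min(bh,n)$ with $n\in\mathbb{N}$. The last integral in \eqref{key} is at least $-e^{KT}\int_0^T(g_s-q^\varepsilon_s)^+ds$. This bound tends to $0$ as $\varepsilon\downarrow0$, because its integrand is bounded for $\varepsilon=1$ and decreases to $0$. So the supremum in \eqref{sup} is at least $\int_0^TD_s\min(b_sh_s,n)\,ds$, which increases to $J$ as $n\to\infty$.
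\end{proof}

\begin{remark}
The truncation at $n$ is there because Assumption \ref{A} does not make $b$ integrable. For example, take $f(s,y,u)=\sqrt{y+s^2}-\sqrt{1+u^2}$ for $s>0$, $f(0,\cdot,\cdot)=f(T,\cdot,\cdot)$, $\eta=0$ and $C^*=0$. Then $b_s=1/(2s)$. Note also that this section uses concavity and differentiability of $f(s,\cdot,\cdot)$, but not strict concavity.
\end{remark}

Conditions (ii) and (iii), together with $\nabla V(C^*)(T)=0<M\psi_T$, have the following immediate consequence.

\begin{corollary}\label{flat}
Let Assumption \ref{A} and \eqref{N} hold, and let $C^*$ be optimal with multiplier $M$. Then $dC^*$ is concentrated on $\{t:\nabla V(C^*)(t)=M\psi_t\}$. In particular, it has no atom at $T$.
\end{corollary}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

The identity used above expresses the error of a trial utility path through its defect in Equation \eqref{U}.

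\begin{lemma}\label{defect}
Let Assumption \ref{A} hold, let $C\in\mathcal{X}$, and let $W:[0,T]\to\mathbb{R}$ be absolutely continuous with $W_T=0$. Then there is a continuous function $k$ with $0<k\le e^{KT}$ such that
\[
U^C_0-W_0=\int_0^Tk_s\big(f(s,Y^C_s,W_s)+W'_s\big)\,ds .
\]
\end{lemma}

\begin{proof}
Let $E=U^C-W$. Put $c_s=\big(f(s,Y^C_s,U^C_s)-f(s,Y^C_s,W_s)\big)/E_s$ if $E_s\ne0$, and $c_s=0$ otherwise. Then $c$ is measurable and $|c|\le K$. For $k_s=\exp(\int_0^sc_r\,dr)$, the product rule gives
\[
(kE)'_s=k_s\big(c_sE_s-f(s,Y^C_s,U^C_s)-W'_s\big)=-k_s\big(f(s,Y^C_s,W_s)+W'_s\big)\quad\text{a.e.}
\]
Integrate over $[0,T]$, using $k_0=1$ and $E_T=0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BR00} P. Bank and F. Riedel, Non-time additive utility optimization -- the case of certainty, \emph{Journal of Mathematical Economics} 33 (2000), 271--290.

\bibitem{Cartan} H. Cartan, \emph{Calcul diff\'erentiel}, Hermann, Paris, 1967.

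\bibitem{DE} D. Duffie and L. G. Epstein, Stochastic differential utility, \emph{Econometrica} 60 (1992), 353--394.

\bibitem{DS} D. Duffie and C. Skiadas, Continuous-time security pricing: a utility gradient approach, \emph{Journal of Mathematical Economics} 23 (1994), 107--131.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Mathematical Finance} 7 (1997), 1--71.

\bibitem{E87} L. G. Epstein, The global stability of efficient intertemporal allocations, \emph{Econometrica} 55 (1987), 329--355.

\bibitem{HHK} A. Hindy, C.-F. Huang and D. Kreps, On intertemporal preferences in continuous time: the case of certainty, \emph{Journal of Mathematical Economics} 21 (1992), 401--440.

\bibitem{LR} H. Li and F. Riedel, Optimal consumption for recursive preferences with local substitution under risk, arXiv:2409.07799, 2024.

\bibitem{LRY} H. Li, F. Riedel and S. Yang, Optimal consumption for recursive preferences with local substitution -- the case of certainty, \emph{Journal of Mathematical Economics} 110 (2024), 102932. Statement numbers and comparisons refer to the preprint arXiv:2211.07801.

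\end{thebibliography}
\end{document}
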